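# The Limits of Approximate Conjugacy for Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Dirichlet process is the only normalized homogeneous random measure with independent increments whose posteriors stay in that class. We ask how much of this characterization survives when the posterior need only be close to the class in total variation, the prior base measure being diffuse. The characterization is unstable: for every $\varepsilon>0$ we exhibit a prior, singular with respect to all mixtures of Dirichlet processes, whose posterior is within $\varepsilon$ of the class for every sample of every size. There is, however, a sharp barrier. Let $K_n$ be the number of distinct values among $n$ observations drawn from the model. If the Lévy measure has a density and $\sum_n K_n/(n\log^3n)=\infty$, the posterior becomes asymptotically singular to all normalized random measures with independent increments and all neutral to the right processes. Any nondecreasing growth rate for which the series converges is exceeded by an asymptotically conjugate prior. When $s$ times the Lévy density at $s$ is nonincreasing near zero, the distance from the class obeys a zero–one law with an explicit criterion.

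*Key words:* Bayesian non-parametrics, conjugacy, Dirichlet process, normalized random measure with independent increments, number of clusters, total variation, zero–one law

## 1. Introduction

Ferguson (1973) obtained the Dirichlet process by normalizing a Gamma process. Regazzini *et al.* (2003) extended the construction to general increasing processes with independent increments. The extension has a price, identified by James *et al.* (2006, theorem 1): in the homogeneous case, the posteriors belong to the same class as the prior only for the Dirichlet process. That result does not say by how much conjugacy fails for the other priors, nor whether the failure persists as data accumulate.

We first fix notation. Let $\nu$ be a measure on $\mathbb R^+$ with $\nu(\mathbb R^+)=\infty$ and $\int\min(1,s)\,\nu(\mathrm ds)<\infty$, and set
$$\psi(u)=\int(1-\mathrm e^{-us})\,\nu(\mathrm ds),\qquad \mu_m(u)=\int s^m\mathrm e^{-us}\,\nu(\mathrm ds).$$
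Given a finite non-null measure $\alpha$ on $\mathbb R$, let $\xi$ be the random measure with independent increments such that $\mathbb E[\mathrm e^{-u\xi(B)}]=\mathrm e^{-\alpha(B)\psi(u)}$. Put $T=\xi(\mathbb R)$. Then $\tilde P=\xi/T$ is the *normalized homogeneous random measure with independent increments* (normalized HRMI) with parameters $(\nu,\alpha)$. We write $\mathscr P$ for the set of the laws of all normalized HRMIs, with $\alpha$ allowed to have atoms.

Throughout, the *prior* $\Pi\in\mathscr P$ has a diffuse $\alpha$. Its total mass can be absorbed into $\nu$, so we take $\alpha$ to be a probability measure $P_0$. Given $\tilde P$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$, and all probabilistic statements refer to this model. Let $\Pi_n$ be the posterior given $X_1,\dots,X_n$, and let $\|\cdot\|$ be the total variation distance, with values in $[0,1]$. We study the *conjugacy defect*
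$$D_n=\inf_{Q\in\mathscr P}\|\Pi_n-Q\|.\tag{1}$$
Both parameters of $Q$ may depend on the data. If $D_n<\varepsilon$, a single normalized HRMI reproduces, to within $\varepsilon$, the predictive probability of every event concerning the whole future sequence.

Later work has recovered conjugacy by conditioning on a latent variable (James *et al.*, 2009) or by enlarging the class through tilting (Lau, 2013). See Lijoi *et al.* (2026) for a recent review. On the large-sample side, Zhang & Hu (2022) study posterior asymptotics, and Catalano & Lavenant (2023) give merging rates for the posteriors of two specified priors in a transport distance. We know of no earlier bound on the distance (1) from the whole class.

The aim of this paper is to find out how far from the Dirichlet process a prior can be while $D_n$ stays small. In section 2 we construct almost conjugate priors whose clustering behaviour differs from that of every Dirichlet process. Section 3 gives the matching lower bound and a zero–one law. Proofs are collected in two appendices.

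## 2. Almost conjugate normalized HRMIs

Suppose that the sample has $K_n=k$ distinct values $X_1^*,\dots,X_k^*$, with frequencies $n_1,\dots,n_k$. We always use the following version of the posterior, which is defined for every sample (James *et al.*, 2009, theorem 1). Let $U_n=\Gamma_n/T$, where $\Gamma_n$ is an independent Gamma$(n,1)$ variable. Given the sample, $U_n$ has density proportional to
$$u^{n-1}\mathrm e^{-\psi(u)}\prod_{j=1}^k\mu_{n_j}(u).\tag{2}$$
Given also $U_n=u$, the measure $\xi$ is distributed as $\xi_u+\sum_jJ_j\delta_{X_j^*}$, with independent terms. The jumps and locations of $\xi_u$ form a Poisson process with intensity $\mathrm e^{-us}\nu(\mathrm ds)P_0(\mathrm dx)$, and $J_j$ has law proportional to $s^{n_j}\mathrm e^{-us}\nu(\mathrm ds)$.

Our first result shows that the characterization of the Dirichlet process tolerates no error in total variation, even one that is uniform in the data.

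**Theorem 1**

*Let $a>0$, $0<\beta\le1$ and*
$$\nu(\mathrm ds)=a\,\{1+\log(1+1/s)\}^{\beta}\,s^{-1}\mathrm e^{-s}\,\mathrm ds.\tag{3}$$
*There is a constant $C$, depending only on $a$, such that*
$$D_n\le C\sqrt\beta\qquad\text{for every $n\ge1$ and every sample.}$$
*Moreover, $K_n\sim a(\log n)^{1+\beta}/(1+\beta)$ almost surely, and $\Pi$ is singular with respect to every mixture of Dirichlet processes.*

If the defect is averaged over the data, many more priors become available. Let $\mathscr F_a$ be the set of nondecreasing, locally absolutely continuous functions $f$ on $\mathbb R$ that equal $\sqrt a$ on $(-\infty,0]$ and satisfy $\mathcal E(f):=\int f'(t)^2\,\mathrm dt\le1$. For $f\in\mathscr F_a$ put
$$\nu_f(\mathrm ds)=f(-\log s)^2\,s^{-1}\mathrm e^{-s}\,\mathrm ds,\qquad \eta(v)=\int f'(t)^2\min\{1,(\mathrm e^t/v)^{1/8}\}\,\mathrm dt.$$
Note that $\eta(v)\le\mathcal E(f)$ and that $\eta(v)\to0$ as $v\to\infty$.

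**Proposition 1**

*For each $a>0$ there is a nondecreasing function $\omega_a$, with $\omega_a(0+)=0$, such that $\mathbb E[D_n]\le\omega_a(\eta(n))$ whenever $\nu=\nu_f$, $f\in\mathscr F_a$ and $n\ge1$. In particular,*
$$\mathbb E[D_n]\to0\qquad\text{and}\qquad\sup_n\mathbb E[D_n]\le\omega_a(\mathcal E(f)).$$

The approximating law is explicit and resembles Ferguson's update. Its parameter measure is $P_0+c_n\sum_{i\le n}\delta_{X_i}$, and neither $c_n$ nor its Lévy measure depends on the observed values.

## 3. A lower bound and a zero–one law

The lower bound holds against a class much larger than $\mathscr P$. Fix $A=(-\infty,x_0]$ with $0<P_0(A)<1$. Let $\mathscr Q$ be the set of laws of random probability measures $P$ such that $P(\cdot\,|A)$ and $P(\cdot\,|A^c)$ are independent given the event $\{0<P(A)<1\}$. Laws for which this event is null are included. The class $\mathscr Q$ contains all normalized random measures with independent increments, homogeneous or not, with or without drift and fixed atoms. It also contains the neutral to the right processes of Doksum (1974).

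**Theorem 2**

*Suppose that $\nu$ is absolutely continuous and*
$$\int_0^{1/2}\frac{\nu(\mathrm ds)}{\log^2s}=\infty.\tag{4}$$
*Then*
$$\inf_{Q\in\mathscr Q}\|\Pi_n-Q\|\to1\quad\text{in probability},\tag{5}$$
*and in particular $D_n\to1$ in probability. Condition (4) holds if and only if $\sum_{n\ge2}K_n/(n\log^3n)=\infty$ almost surely.*

The reason is the following. Under (4), the small atoms of $\tilde P(\cdot\,|A)$ determine the unnormalized mass $\xi(A)$, and likewise on $A^c$. For the stable subordinator this is the familiar recovery of the total mass from the diversity (Pitman, 2003). The data determine $\xi(A)/\xi(A^c)$ to within order $n^{-1/2}$, but they cannot determine $\xi(A)$ to that accuracy. *A posteriori*, the two conditional distributions are therefore strongly dependent.

Proposition 1 shows that the series test is exact.

**Corollary 1**

*Let $(b_n)$ be positive and nondecreasing.*

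*(i) If $\sum_{n\ge2}b_n/(n\log^3n)<\infty$, then for every $\varepsilon>0$ there is an absolutely continuous $\nu$ for which $K_n/b_n\to\infty$ almost surely, $\sup_n\mathbb E[D_n]\le\varepsilon$ and $\mathbb E[D_n]\to0$.*

*(ii) If the series diverges, then (5) holds for every absolutely continuous $\nu$ such that $\liminf K_n/b_n>0$ with positive probability.*

Thus, among priors with a Lévy density, growth at least as fast as $(\log n)^2/(\log\log n)^p$ is compatible with asymptotic conjugacy exactly when $p>1$.

Under a monotonicity condition, satisfied by every self-decomposable subordinator, we can decide the matter for each individual prior.

**Theorem 3**

*Let $\nu(\mathrm ds)=\kappa(s)s^{-1}\mathrm ds$, where $\kappa$ is nonincreasing on some interval $(0,s_0)$, and set*
$$\mathcal K=\int_0^1\left\{\sqrt{\kappa(s/2)}-\sqrt{\kappa(s)}\right\}^2\frac{\mathrm ds}{s}.$$
*If $\mathcal K<\infty$, then $D_n\to0$ in probability. If $\mathcal K=\infty$, then (5) holds, so that $D_n\to1$ in probability.*

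The integral $\mathcal K$ is of the type introduced by Kakutani (1948). It measures how well the jumps of $\xi$ can be told apart from those of $2\xi$. Quasi-invariance under such transformations was studied for the Gamma process by Tsilevich *et al.* (2001), and for related subordinators by von Renesse *et al.* (2008).

*Example.* The normalized $\gamma$-stable, inverse Gaussian and generalized Gamma processes have $\kappa(s)\asymp s^{-\gamma}$ near zero, with $0<\gamma<1$. They all satisfy (5). The family (3), extended to all $\beta\ge0$, displays the transition. For $\beta=0$ it is the Dirichlet process and $D_n=0$. For $\beta>0$, the integral $\mathcal K$ converges exactly when $\int_1^\infty t^{\beta-2}\mathrm dt$ does. Hence, in probability, $D_n\to0$ if $\beta<1$ and $D_n\to1$ if $\beta\ge1$.

## 4. Concluding remarks

Exact conjugacy singles out the Dirichlet process, and with it a number of clusters of order $\log n$. Approximate conjugacy allows growth up to nearly $(\log n)^2$. For priors with a Lévy density it allows no more, and beyond that point the defect tends to its largest possible value.

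We do not claim that the order $\sqrt\beta$ in theorem 1 is optimal. The lower bound does not cover Lévy measures with a singular part. It also concerns the law of the entire random measure, so it does not preclude good approximations of a fixed finite-dimensional marginal.

## Appendix A

### Approximation of the posterior

We start with three preliminary points.

First, permuting finitely many points of $\mathbb R$ preserves $P_0$ and $\mathscr P$. Hence $D_n$ depends only on $(n_1,\dots,n_k)$ and is measurable. The same applies to the infimum in (5), once we also record which $X_j^*$ lie in $A$.

Secondly, write $H^2(\lambda,\lambda')=\int(\sqrt{\mathrm d\lambda}-\sqrt{\mathrm d\lambda'})^2$. For probability measures, $H$ dominates the total variation distance and $H^2$ is subadditive over products. The distance $H$ between the laws of two Poisson processes is at most the distance $H(\lambda,\lambda')$ between their intensities. If $\lambda\ll\lambda'$ and $H(\lambda,\lambda')<\infty$, the first law is absolutely continuous with respect to the second (Takahashi, 1990).

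Thirdly,
$$K_n\sim\psi(n/T)\asymp\psi(n)\quad\text{almost surely}.\tag{6}$$
This is the usual Poissonization argument. Let each atom of $\xi$ emit observations at a rate equal to its size. The number of atoms seen by time $u$ is a Poisson process with mean function $\psi(u)$, so it is almost surely asymptotic to $\psi(u)$. The $n$th observation occurs at time $\Gamma_n/T\sim n/T$. Since $\psi(cu)\le\max(1,c)\psi(u)$, (6) follows.

Below, $G_b$ is a Gamma$(b,1)$ variable and $g_b$ is its density, extended by zero to $\mathbb R$. The positive constants $c,C$ may change from line to line and depend at most on $a$.

**Lemma 1**

*Let $w\ge-1/4$ be a measurable function on $\mathbb R^+$ with $|w(s)|\le\delta(1+\log^2s)$ and*
$$\int w(s)\mathrm e^{-s}\,\mathrm ds=\int s\,w(s)\mathrm e^{-s}\,\mathrm ds=0.$$
*For every integer $m\ge1$, the driftless infinitely divisible law with Lévy measure $m\{1+w(s)\}s^{-1}\mathrm e^{-s}\mathrm ds$ is within distance $H\le C\delta/\sqrt m$ of the law of $G_m$.*

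*Proof of lemma 1*

Put $b=3m/4$ and $|q|_b=(\int q^2/g_b)^{1/2}$. This norm dominates the $L^1$ norm. Define
$$q(x)=m\int_0^\infty\{g_b(x-s)-g_b(x)\}\,w(s)s^{-1}\mathrm e^{-s}\,\mathrm ds.$$
We claim that $|q|_b\le C\delta/\sqrt m$. Direct computation gives
$$|g_b(\cdot-s)-g_b|_b^2=\mathrm e^s\,\mathbb E[(1+s/G_b)^{1-b}]-1\le C\mathrm e^ss^{1/4}.$$
Indeed, the expectation is at most $1$ if $b\ge1$, and at most $1+s^{1/4}\mathbb E[G_b^{-1/4}]$ if $b=3/4$. By Minkowski's inequality, the integral defining $q$ converges in norm and $|q|_b\le Cm\delta$. This proves the claim for $m\le9$.

For $m\ge10$, Taylor's formula and the two conditions on $w$ give
$$q(x)=-\frac m2\int_0^\infty\!\!\int_0^s(s-r)^2g_b'''(x-r)\,\mathrm dr\;w(s)s^{-1}\mathrm e^{-s}\,\mathrm ds.$$
Since $g_b(y)\le\mathrm e^rg_b(y+r)$, we have $|g_b'''(\cdot-r)|_b\le\mathrm e^{r/2}|g_b'''|_b$. Moreover $g_b'''(x)=x^{-3}p(x)g_b(x)$, where
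$$p(x)=(b-1-x)^3-3(b-1)(b-1-x)+2(b-1).$$
Therefore
$$|g_b'''|_b^2=\frac{\Gamma(b-6)}{\Gamma(b)}\,\mathbb E[p(G_{b-6})^2]\le Cb^{-3}.$$
Minkowski's inequality now yields $|q|_b\le Cm\delta b^{-3/2}$, as claimed.

For $0\le\lambda\le1$, let $\pi_\lambda$ be the driftless infinitely divisible law with Lévy measure $m\{1/4+\lambda w(s)\}s^{-1}\mathrm e^{-s}\mathrm ds$, and set $p_\lambda=g_b*\pi_\lambda$. The densities to be compared are $p_0$ and $p_1$. Laplace transforms show that $p_\lambda=p_0+\int_0^\lambda q*\pi_l\,\mathrm dl$. By the Cauchy–Schwarz inequality,
$$(q*\pi_\lambda)^2\le p_\lambda\cdot\{(q^2/g_b)*\pi_\lambda\}.$$
Differentiating $\sqrt{p_\lambda}$ in $\lambda$, we obtain
$$H^2(p_0,p_1)\le\frac14\int_0^1\!\!\int\frac{(q*\pi_\lambda)^2}{p_\lambda}\,\mathrm dx\,\mathrm d\lambda\le\frac14|q|_b^2.\qquad\square$$

In the rest of this appendix, $\nu(\mathrm ds)=\theta(s)s^{-1}\mathrm e^{-s}\mathrm ds$ is either (3) with $\beta\le1$, or $\nu_f$ with $f\in\mathscr F_a$. In both cases $\theta$ is nonincreasing, $\theta\ge a$, and
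$$\theta(s)\le C\{1+|\log(s/s')|\}\,\theta(s')\qquad\text{for all }s,s'>0.\tag{7}$$
For (3), this holds because $1+\log(1+1/s)$ is at least $1$ and is $1$-Lipschitz in $\log s$. For $\nu_f$, it follows from $|f(t)-f(t')|^2\le|t-t'|$.

For $v\ge1$ set
$$\theta_v=\theta(1/v),\qquad\phi_v(s)=\{\theta(s/v)/\theta_v\}^{1/2}.$$
Put also $S=\sum_{j=1}^kn_j^{-1/4}$ and $V=1+U_n$. Let $\Pi_{n,v}$ be the law of $\tilde P$ given the sample and $V=v$. Multiplying $\xi$ by $v$ does not change $\tilde P$. Thus $\Pi_{n,v}$ is obtained by normalizing the sum of

- a Poisson part with intensity $\theta(s/v)s^{-1}\mathrm e^{-s}\mathrm ds\,P_0(\mathrm dx)$, and
- independent jumps at the points $X_j^*$, with densities proportional to $\phi_v^2\,g_{n_j}$.

Let $R_v$ be the law obtained when these densities are replaced by $g_{n_j}$. Then
$$\|R_v-R_{v'}\|^2\le d(v,v')^2:=\int\left\{\sqrt{\theta(s/v)}-\sqrt{\theta(s/v')}\right\}^2s^{-1}\mathrm e^{-s}\,\mathrm ds.\tag{8}$$

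**Lemma 2**

*Put $\ell(y)=|\log y|+\log^2y$. Suppose that, for all $s,s'>0$,*
$$\{\phi_v(s)-\phi_v(s')\}^2\le\delta_v^2\,\ell(s/s')\max(1,s,s')^{1/8}.\tag{9}$$
*Then there is $Q_v\in\mathscr P$ such that*
$$\|\Pi_{n,v}-R_v\|^2\le C\delta_v^2S,\qquad\|R_v-Q_v\|^2\le C\delta_v^2(\theta_v+S).$$

*Proof of lemma 2*

Write $\phi=\phi_v$, $\delta=\delta_v$ and $F=\phi(G_m)$. The squared distance $H^2$ between $g_m$ and the density proportional to $\phi^2g_m$ is
$$2\left\{1-\mathbb E[F]/\sqrt{\mathbb E[F^2]}\right\}\le2\,\mathrm{var}(F)/\mathbb E[F^2].$$
Since $\mathbb E[\ell(G_m/m)^2]\le C/m$, (9) and the Cauchy–Schwarz inequality give
$$\mathrm{var}(F)\le\mathbb E[\{F-\phi(m)\}^2]\le C\delta^2m^{-3/8}.$$
By (7), $\mathbb E[F^2]\ge\phi(2m)^2/2\ge cm^{-1/8}$. Summing over $m=n_1,\dots,n_k$ proves the first bound.

For the second bound we may assume that $\delta$ is below a fixed small constant. Otherwise any $Q_v$ will do, because $\theta_v\ge a$. Define $\zeta(s)=\phi(s)^2$ for $s\le1$ and $\zeta(s)=1+c_0$ for $s>1$, where
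$$c_0=\mathrm e\int_0^1\{\phi(s)^2-1\}(1-s)\mathrm e^{-s}\,\mathrm ds.$$
As $\phi(1)=1$, (9) gives $0\le c_0\le C\delta$ and $0\le\zeta(s)-1\le C\delta(1+\log^2s)$. The choice of $c_0$ ensures that
$$c_1:=\int\zeta(s)\mathrm e^{-s}\,\mathrm ds=\int s\,\zeta(s)\mathrm e^{-s}\,\mathrm ds\in[1,1+C\delta].$$
Let $Q_v$ be the law of the normalized HRMI with parameters
$$\theta_v\,\zeta(s)s^{-1}\mathrm e^{-s}\,\mathrm ds\qquad\text{and}\qquad P_0+\frac1{c_1\theta_v}\sum_{i=1}^n\delta_{X_i}.$$
The squared distance $H^2$ between the Poisson parts of $Q_v$ and $R_v$ is at most
$$\theta_v\int_1^\infty\{\sqrt{1+c_0}-\phi(s)\}^2s^{-1}\mathrm e^{-s}\,\mathrm ds\le C\theta_v\delta^2.$$
The unnormalized jump of $Q_v$ at $X_j^*$ has Lévy measure $n_j\{1+w(s)\}s^{-1}\mathrm e^{-s}\mathrm ds$, where $w=\zeta/c_1-1$. For small $\delta$, this $w$ satisfies the assumptions of lemma 1 with $C\delta$ in place of $\delta$. These jumps therefore contribute at most $C\delta^2\sum_j1/n_j\le C\delta^2S$ to $H^2$. $\square$

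Write $\mathbb E_n$ for expectation given the sample. Since $\Pi_n=\mathbb E_n[\Pi_{n,V}]$, for every $v'\ge1$ we have
$$D_n\le\mathbb E_n\Big[\min\Big\{1,\;C\delta_V\sqrt S+d(V,v')+C\delta_{v'}\sqrt{\theta_{v'}+S}\Big\}\Big].\tag{10}$$

*Proof of theorem 1*

For (3), $\psi(u)\sim a(\log u)^{1+\beta}/(1+\beta)$, and (6) gives the growth of $K_n$. Under any Dirichlet process, $K_n=O(\log n)$ almost surely. Hence the set of $P$ under which $K_n/\log n\to\infty$ almost surely has $\Pi$-probability one, and is null for every mixture of Dirichlet processes.

To bound $D_n$ we may assume $\beta\le1/2$. Put $L(s)=1+\log(1+1/s)$ and $L_v=L(1/v)$, and let
$$\dot\theta(s):=-s\theta'(s)=\frac{\beta\,\theta(s)}{(1+s)L(s)}.$$
We have
$$|s\phi_v'(s)|\le\frac{\beta}{2L_v}\left\{\frac{L_v}{L(s/v)}\right\}^{1-\beta/2}\le\frac{\beta}{2L_v}\{1+\log\max(1,s)\}.$$
So (9) holds with $\delta_v=C\beta/L_v$, and $\delta_v^2\theta_v\le C\beta^2$. Now average (10) over $v'=V'$, a conditionally independent copy of $V$. Since $S\le k$, it suffices to prove that
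$$\mathbb E_n[d(V,V')^2]\le2\beta\qquad\text{and}\qquad\beta k\,\mathbb E_n[L_V^{-2}]\le C.\tag{11}$$

We use the variable $x=\log u$, with $v=1+u$. By (2), $\log U_n$ has conditional density proportional to $\mathrm e^{-W}$, where
$$W(x)=\Psi(x)-\sum_{j=1}^k\log M_{n_j}(x),\qquad\Psi(x)=\psi(u),$$
$$M_m(x)=u^m\mu_m(u)=\Gamma(m)(u/v)^m\,\mathbb E[\theta(G_m/v)].$$
The function $M_m$ is the convolution of $t\mapsto\exp(mt-\mathrm e^t)$ with $t\mapsto\theta(\mathrm e^{-t})\exp(-\mathrm e^{-t})$. The first function is log-concave. So is the second, as the second derivative of its logarithm is at most $\beta\mathrm e^t(1+\mathrm e^t)^{-2}-\mathrm e^{-t}\le0$. Hence $M_m$ is log-concave. Since $\Psi'=M_1$, it follows that
$$W''(x)\ge\Psi''(x)\ge(u/v)^2\,\mathbb E[\dot\theta(G_1/v)]>0.\tag{12}$$

The inequality of Brascamp & Lieb (1976, theorem 4.1) states that, under a density proportional to $\mathrm e^{-W}$ with $W''>0$, the variance of a square integrable $C^1$ function $\rho$ is at most the mean of $\rho'^2/W''$. We apply it to $\rho_s(x)=\sqrt{\theta(s/v)}$ for each $s$. These functions grow at most linearly, so they are square integrable. An integration by parts in $s$ gives
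$$\begin{aligned}
\int\rho_s'(x)^2\,\frac{\mathrm e^{-s}}s\,\mathrm ds
&=\frac{u^2}{v^2}\,\frac{a\beta^2}{4(1-\beta)}\int\frac{\mathrm e^{-s}}{1+s/v}\,\frac{\mathrm d}{\mathrm ds}\big\{L(s/v)^{\beta-1}\big\}\,\mathrm ds\\
&\le\frac{u^2}{v^2}\,\frac{a\beta^2}{2(1-\beta)}\int\frac{L(s/v)^{\beta-1}}{1+s/v}\,\mathrm e^{-s}\,\mathrm ds\;\le\;\beta\,W''(x),
\end{aligned}$$
where the last step uses (12) and $\beta\le1/2$. Consequently
$$\mathbb E_n[d(V,V')^2]=2\int\mathrm{var}(\rho_s)\,s^{-1}\mathrm e^{-s}\,\mathrm ds\le2\beta,$$
which is the first part of (11).

For the second part, we claim that for all $m$ and $x$
$$\sigma_m(x):=(\log M_m)'(x)=\frac mv+\frac uv\,\frac{\mathbb E[\dot\theta(G_m/v)]}{\mathbb E[\theta(G_m/v)]}\ge\frac{c\beta}{L_v}.\tag{13}$$
If $v\le2$ or $m\ge v$, the term $m/v$ is at least $1/2$. Otherwise $u/v\ge1/2$, and (7) gives $\mathbb E[\theta(G_m/v)]\le C\theta(m/v)$. The event $\{m\le G_m\le2m\}$ has probability bounded away from zero. On it, $1/v\le G_m/v\le2$, and so $\dot\theta(G_m/v)\ge c\beta\,\theta(m/v)/L_v$. This proves (13).

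Let $\chi(x)=1/\theta_v$. Both $\chi$ and $|\chi'|$ are at most $1/a$, and $\chi\Psi'\le C$ by (7). Integration by parts gives $\mathbb E_n[\chi W']=\mathbb E_n[\chi']$, that is,
$$\mathbb E_n\Big[\chi\sum_j\sigma_{n_j}\Big]=\mathbb E_n[\chi\Psi'-\chi']\le C.$$
Together with (13) and $\theta_v\le aL_v$, this proves the second part of (11). $\square$

*Proof of proposition 1*

For $s<s'$, the Cauchy–Schwarz inequality gives
$$\left\{\sqrt{\theta(s/v)}-\sqrt{\theta(s'/v)}\right\}^2\le\log\frac{s'}s\int_{\log(v/s')}^\infty f'(t)^2\,\mathrm dt\le\eta(v)\max(1,s')^{1/8}\log\frac{s'}s.$$
Thus (9) holds with $\delta_v^2=\eta(v)/\theta_v$. We use (10) with $v'=n$.

For $M>1$, let $E_M$ be the event that both $T$ and $V/n$ lie in $[1/M,M]$. The variable $T$ is stochastically larger than $G_a$, and $\mathbb E[T]\le C$ by (7). Since $V/n=1/n+\Gamma_n/(nT)$, we have $\mathbb P(E_M^c)\le\varepsilon_a(M)$ for all $n$ and all $f\in\mathscr F_a$, where $\varepsilon_a(M)\to0$ as $M\to\infty$. Below, $C_M$ depends only on $a$ and $M$.

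On $E_M$ we have $\eta(V)\le M^{1/8}\eta(n)$, and hence $\delta_V^2\le C_M\eta(n)/\theta_n$ by (7). Also on $E_M$,
$$\left\{\sqrt{\theta(s/V)}-\sqrt{\theta(s/n)}\right\}^2\le\log M\int_{|t-\log(n/s)|\le\log M}f'(t)^2\,\mathrm dt.$$
Fubini's theorem then gives
$$d(V,n)^2\le2\log^2M\int f'(t)^2\exp(-n\mathrm e^{-t}/M)\,\mathrm dt\le C_M\eta(n).$$

It remains to bound $S$. If $B$ is binomial with parameters $(n,p)$, then $\mathbb P(B\ge1)\le np$ and $\mathbb E[B^{-1};B\ge1]\le2/(np)$. By Jensen's inequality,
$$\mathbb E[B^{-1/4};B\ge1]\le2\min\{np,1/(np)\}^{1/4}.$$
Apply this, given $\xi$, to each atom $p=s/T$ of $\tilde P$. Using (7), we obtain
$$\mathbb E[S;\,1/M\le T\le M]\le2M^{1/4}\int\min(y,1/y)^{1/4}\,\theta(y/n)\,\frac{\mathrm dy}y\le C_M\theta_n.$$
Now (10) yields $\mathbb E[D_n]\le\varepsilon_a(M)+C_M\sqrt{\eta(n)}$. The result follows with $\omega_a(y)=\inf_{M>1}\{\varepsilon_a(M)+C_M\sqrt y\}$. $\square$

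## Appendix B

### The lower bound and its sharpness

The first lemma shows that normalization can be undone.

**Lemma 3**

*Assume either (4), or the hypothesis of theorem 3 with $\mathcal K=\infty$. If $P_0(B)>0$, then $\xi(B)$ is almost surely a measurable function of $\tilde P(\cdot\,|B)$.*

*Proof of lemma 3*

Let $N$ be the Poisson process of the points $-\log s$, where $s$ runs over the jumps of $\xi$ in $B$. Its intensity $\Lambda$ is finite on left half-lines. The atoms of $\tilde P(\cdot\,|B)$ determine the shifted configuration $N+\log\xi(B)$, so our task is to recover the shift.

Fix $h>0$. For a test function $\varphi\ge0$, write $\varphi(N)=\sum_{t\in N}\varphi(t)$ and
$$\Delta=\mathbb E[\varphi(N)]-\mathbb E[\varphi(N+h)],\qquad\Sigma^2=\mathrm{var}[\varphi(N)]+\mathrm{var}[\varphi(N+h)].$$
We first show that $\Delta/\Sigma$ can be made arbitrarily large.

Under (4), take $\varphi(t)=\{1/\max(t,1)-1/\tau\}_+$. Then $I_\tau:=\int\varphi^2\,\mathrm d\Lambda\to\infty$ as $\tau\to\infty$, and $\Sigma^2\le2I_\tau$. For $t\ge1$,
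$$\varphi(t)-\varphi(t+h)=\min\left\{\varphi(t),\frac h{t(t+h)}\right\}\ge\frac h{1+h}\,\varphi(t)^2.$$
Hence $\Delta\ge\{I_\tau-\Lambda((-\infty,1))\}h/(1+h)$, and $\Delta/\Sigma\to\infty$.

In the other case, $\Lambda$ has a density $\lambda$ that is positive and nondecreasing on a half-line $[t_0,\infty)$. The integral of $\{\sqrt{\lambda(t)}-\sqrt{\lambda(t-h)}\}^2$ diverges at $+\infty$. Otherwise it would converge for all multiples of $h$, by Minkowski's inequality, and then for the shift $\log2$, by monotonicity. That would contradict $\mathcal K=\infty$. For any $l\ge t_0+h$, take
$$\varphi(t)=\frac{\lambda(t)-\lambda(t-h)}{\lambda(t)+\lambda(t-h)}\,\mathbb 1_{[l,\tau]}(t).$$
Then, as $\tau\to\infty$,
$$\Delta=\Sigma^2\ge\int_l^\tau\left\{\sqrt{\lambda(t)}-\sqrt{\lambda(t-h)}\right\}^2\mathrm dt\to\infty.$$

In either case, for all large integers $l$ choose such a $\varphi_l$ with $\Delta/\Sigma\ge2^l$. Let $m_l$ be the midpoint of the two means, and let $\mathcal B_h$ be the set of configurations $\omega$ such that $\varphi_l(\omega)>m_l$ for all large $l$.

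For fixed $x<x'$ and large $l$, the variable $\varphi_l(N+x)$ is stochastically larger than $\varphi_l(N+x')$. In the first case this is because $\varphi_l$ is nonincreasing. In the second, it is because $\lambda(t-x)\ge\lambda(t-x')$ on the support of $\varphi_l$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\mathbb P(N+x\in\mathcal B_h)$ equals $1$ for $x\le0$ and $0$ for $x\ge h$.

Thus $\mathcal B=\bigcap_{j\ge1}\mathcal B_{1/j}$ satisfies $\mathbb P(N+x\in\mathcal B)=\mathbb 1\{x\le0\}$ for all $x$. Define the measurable map
$$\Phi(\omega)=\operatorname{ess\,inf}\{y\in\mathbb R:\omega-y\in\mathcal B\},$$
where the essential infimum refers to Lebesgue measure. By Fubini's theorem, $\Phi(N)=0$ almost surely. Moreover $\Phi(\omega+x)=\Phi(\omega)+x$ for *all* $\omega$ and $x$, so this identity also applies to random shifts. Hence $\Phi(N+\log\xi(B))=\log\xi(B)$ almost surely. $\square$

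The second lemma, proved by a local perturbation argument in the style of Le Cam, shows that a sample cannot recover this mass at the parametric rate.

**Lemma 4**

*Let $\nu$ be absolutely continuous. For any statistics $y_n=y_n(X_1,\dots,X_n)$ and any $M>0$,*
$$p_n:=\mathbb P\big(|\log\xi(A)-y_n|\le M/\sqrt n\big)\to0.$$

*Proof of lemma 4*

Fix $\varepsilon>0$. For $h\ge0$, let $\xi^h$ be obtained from $\xi$ by multiplying the jumps larger than $\varepsilon$ by $\mathrm e^h$, and let $\tilde P^h$ be its normalization. The restriction of $\nu$ to $(\varepsilon,\infty)$ has an integrable density, and dilations are continuous in $L^1$. Hence the total variation distance $e(h)$ between the laws of $\xi^h$ and $\xi$ tends to $0$ with $h$.

Let $r_\varepsilon$ be the fraction of $T$ carried by jumps of size at most $\varepsilon$. The Hellinger affinity $\varrho$ between $\tilde P$ and $\tilde P^h$ satisfies
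$$1-\varrho^2=\frac{r_\varepsilon(1-r_\varepsilon)(\mathrm e^{h/2}-1)^2}{r_\varepsilon+(1-r_\varepsilon)\mathrm e^h}\le r_\varepsilon h^2\qquad(h\le1).$$
Their $n$-fold products are therefore within $\sqrt{1-\varrho^{2n}}\le h\sqrt{nr_\varepsilon}$ in total variation. Replace the sample from $\tilde P$ by one from $\tilde P^h$, and then the law of $\xi^h$ by that of $\xi$. This gives
$$\mathbb P\big(|\log\xi^h(A)-y_n|\le M/\sqrt n\big)\ge p_n-e(h)-\mathbb E[\min(1,h\sqrt{nr_\varepsilon})].\tag{14}$$

Let $F_\varepsilon$ be the event that jumps larger than $\varepsilon$ carry at least half of $\xi(A)$. On $F_\varepsilon$, the derivative of $h\mapsto\log\xi^h(A)$ is at least $1/2$. So, on $F_\varepsilon$, the event in (14) occurs for at most one of the values $h=5Mj/\sqrt n$, $j=1,\dots,J$. Averaging (14) over these values gives
$$\limsup_np_n\le\frac1J+\mathbb P(F_\varepsilon^c)+\mathbb E[\min(1,5MJ\sqrt{r_\varepsilon})].$$
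Let $\varepsilon\to0$ and then $J\to\infty$. $\square$

*Proof of theorem 2*

By lemma 3 there are measurable functionals $Y$ of $P(\cdot\,|A)$ and $Z$ of $P(\cdot\,|A^c)$ which, evaluated at $\tilde P$, equal $\log\xi(A)$ and $\log\xi(A^c)$ almost surely. In particular,
$$Y-Z=\log\{\tilde P(A)/\tilde P(A^c)\}.$$
Let $z_n$ be the logarithm of the ratio between the numbers of observations in $A$ and in $A^c$, with $z_n=0$ if either number vanishes. Fix $M>0$, put $r=M/\sqrt n$ and $I_i=[ir,(i+1)r)$, and define
$$e_n=\Pi_n(|Y-Z-z_n|>r),\qquad\pi_n=\max_{i\in\mathbb Z}\Pi_n(Y\in I_i).$$
The central limit theorem, applied conditionally on $\tilde P$, shows that $\limsup_n\mathbb E[e_n]\to0$ as $M\to\infty$. Lemma 4, with $y_n$ the left endpoint of the leftmost maximizing interval, shows that $\mathbb E[\pi_n]\to0$ for each $M$.

Let $Q\in\mathscr Q$. The posterior is carried by $\{0<P(A)<1\}$. If this event is $Q$-null, then $\|\Pi_n-Q\|=1$. Otherwise, conditioning $Q$ on it can only reduce the distance. We may therefore assume that $Y$ and $Z$ are independent under $Q$. Consider the disjoint events
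$$E_i=\{Y\in I_i\}\cap\{Z+z_n\in I_{i-1}\cup I_i\cup I_{i+1}\}.$$
Their union has posterior probability at least $1-e_n$, and $\Pi_n(E_i)\le\pi_n$. By independence, $Q(E_i)=q_iq_i'$ with $\sum_iq_i\le1$ and $\sum_iq_i'\le3$. Hence
$$\begin{aligned}1-\|\Pi_n-Q\|&\le e_n+\sum_i\min\{\Pi_n(E_i),Q(E_i)\}\\&\le e_n+\sum_i\sqrt{\pi_nq_iq_i'}\;\le\;e_n+\sqrt{3\pi_n}.\end{aligned}$$
The bound does not depend on $Q$. Taking expectations, and letting $n\to\infty$ and then $M\to\infty$, proves (5).

Finally, splitting the sum at $n=1/s$ shows that
$$\sum_{n\ge2}\frac{1-\mathrm e^{-ns}}{n\log^3n}\asymp\frac1{\log^2s}\qquad(0<s\le1/2).$$
So (4) is equivalent to $\sum_{n\ge2}\psi(n)/(n\log^3n)=\infty$, and the last assertion follows from (6). $\square$

*Proof of theorem 3*

The proof of (5) used (4) only through lemma 3. It therefore applies when $\mathcal K=\infty$.

Suppose $\mathcal K<\infty$. Put $f_0(t)=\sqrt{\kappa(\mathrm e^{-t})}$ and $h=\log2$. For large $t$, the function $f_0$ is positive and nondecreasing, and $f_0(t+h)-f_0(t)$ is square integrable. Choose a large $t_1>0$ and define
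$$f(t)=\frac1h\int_t^{t+h}f_0(y)\,\mathrm dy\quad(t\ge t_1),\qquad f(t)=f(t_1)\quad(t<t_1).$$
Almost everywhere on $(t_1,\infty)$ we have
$$0\le f(t)-f_0(t)\le f_0(t+h)-f_0(t)=hf'(t).$$
Thus $f\in\mathscr F_a$ with $a=f(t_1)^2$, provided $t_1$ is large enough.

We also have $H(\nu,\nu_f)<\infty$. Indeed, both measures are finite away from the origin, and the functions $f-f_0$ and $\mathrm e^{-t}f(t)$ are square integrable on $(t_1,\infty)$. Since $\nu\ll\nu_f$, it follows that $\Pi\ll\Pi^*$, where $\Pi^*$ is the prior with parameters $(\nu_f,P_0)$.

We conclude with the merging argument of Blackwell & Dubins (1962). Stars denote quantities computed under $\Pi^*$. Let $\mathcal Z=(\mathrm d\Pi/\mathrm d\Pi^*)(\tilde P)$ and $\mathcal Z_n=\mathbb E^*[\mathcal Z\,|\,X_1,\dots,X_n]$. As $\tilde P$ is a function of the infinite sample, Bayes' formula and martingale convergence give
$$\mathbb E\|\Pi_n-\Pi_n^*\|\le\tfrac12\,\mathbb E^*|\mathcal Z-\mathcal Z_n|\to0.$$
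By proposition 1, $D_n^*\to0$ in $\mathbb P^*$-probability, and hence in $\mathbb P$-probability by absolute continuity. The result follows from $D_n\le\|\Pi_n-\Pi_n^*\|+D_n^*$. $\square$

*Proof of corollary 1*

In case (ii), (6) implies $\liminf\psi(n)/b_n>0$. Hence $\sum_n\psi(n)/(n\log^3n)=\infty$, and theorem 2 applies.

In case (i), let $B_i$ be the value of $b_n$ at $n=\lceil\exp(2^i)\rceil$, for $i\ge3$. By monotonicity, convergence of the series implies $\sum_i4^{-i}B_i<\infty$. We can thus choose positive numbers $\gamma_i\to\infty$ for which $8\sum_i\gamma_i4^{-i}B_i$ is as small as we wish.

Let $f=1$ on $(-\infty,1]$, and let $f$ increase linearly by $(\gamma_i2^{-i}B_i)^{1/2}$ on $[2^{i-3},2^{i-2}]$ for each $i\ge3$. Then $\mathcal E(f)=8\sum_i\gamma_i4^{-i}B_i$. So we may arrange that $f\in\mathscr F_1$ and $\omega_1(\mathcal E(f))\le\varepsilon$. With $\nu=\nu_f$, proposition 1 gives both statements about $D_n$.

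If $2^{i-1}\le\log n\le2^i$, then
$$\psi(n)\ge c\,\nu_f([1/n,1])\ge c\int_{2^{i-2}}^{2^{i-1}}f(t)^2\,\mathrm dt\ge c\,\gamma_iB_i\ge c\,\gamma_ib_n.$$
By (6), $K_n/b_n\to\infty$ almost surely. $\square$
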